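# THE LAPLACE–BELTRAMI SPECTRUM OF SOLUTION SETS OF PARAMETRIC PARTIAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griebel and Rieger proposed to treat the solution set of a parametric diffusion problem like a Riemannian manifold and to discretize its Laplace–Beltrami operator by a graph Laplacian. We ask whether this can be justified. The set need not even be a topological manifold. Nevertheless, it has a natural weighted Laplace–Beltrami operator, whose entire spectrum can be recovered from arbitrary inexact snapshots by a Gaussian graph Laplacian. For a suitable bandwidth, the error in every reciprocal eigenvalue is at most twice the squared fill distance of the snapshots. No constant depends on the number of parameters, the coefficient, the spatial discretization, or the geometry of the set. The proof rests on two facts. The energy metric of the solution set is the Hessian of a single quantity of interest. Moreover, reciprocal eigenvalues of possibly degenerate Hessian metrics are Lipschitz continuous in the oscillation of the potential, with optimal constant 2.

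## 1. Introduction

Many methods for parametric partial differential equations rely on the idea that the solutions form a geometric object of moderate complexity. We study this object for the diffusion problem. Let $\mathcal D\subset\mathbb R^d$ be a bounded domain, let $\mathbb V=H_0^1(\mathcal D)$ with $\|v\|_{\mathbb V}=\|\nabla v\|_{L^2}$, and let $G\in\mathbb V^\star$. The parameters range over a bounded open convex set $R\subset\mathbb R^{N_P}$, for instance a box. For real $a_0,\phi_k\in L^\infty(\mathcal D)$, we assume
$$0<a_{\min}\le a(y):=a_0+\sum_{k=1}^{N_P}y_k\phi_k\le a_{\max}\qquad\text{for all }y\in R.$$
The solution $u(y)\in\mathbb V$ is defined by
$$b_y(u(y),v):=\int_{\mathcal D}a(y)\nabla u(y)\cdot\nabla v\,dx=G(v)\qquad\text{for all }v\in\mathbb V. \tag{1.1}$$
It is analytic in $y$ near $\overline R$. We write $\|v\|_y^2:=b_y(v,v)$ and $\mathcal M:=u(R)$. The parameters follow a probability law $d\mu=e^{-U}dy$ on $R$ with convex $U\in C^\infty(\overline R)$, for instance the uniform law.

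In [11, Sec. 4], Griebel and Rieger observe that a discretized version of $\mathcal M$ is semi-algebraic. They then handle it like a Riemannian manifold in order to regularize the reconstruction of a quantity of interest by a graph Laplacian. This step is heuristic, and it suggests the following question. *Does $\mathcal M$ have a Laplace–Beltrami spectrum which can be computed from finitely many inexact solutions, whatever its singularities are?*

To make the question precise, we define for $F\in C^1(\mathbb V)$
$$\|F\|_{\mathcal M}^2:=\int_R\sup\left\{|DF(u(y))w|^2:\ w\in\operatorname{ran}Du(y),\ \|w\|_y\le1\right\}d\mu(y). \tag{1.2}$$
Let $0=\lambda_0(\mathcal M)\le\lambda_1(\mathcal M)\le\dots$ be the min–max values of $\|F\|^2_{\mathcal M}/\|F\circ u\|_{L^2(\mu)}^2$ on the space of functions $F\circ u$. If $u$ is an embedding, these are the Neumann eigenvalues of the Laplace–Beltrami operator of the energy metric, weighted by the law of $u$.

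The data are arbitrary elements $v_1,\dots,v_{N_S}\in\mathbb V$, called snapshots. They need not lie in $\mathcal M$ and may come from different meshes. Their fill distance is
$$h:=\sup_{y\in R}\ \min_{1\le i\le N_S}\|u(y)-v_i\|_y. \tag{1.3}$$
For a bandwidth $t>0$, we set
$$p_i(y):=\frac{\exp(-\|u(y)-v_i\|_y^2/2t)}{\sum_j\exp(-\|u(y)-v_j\|_y^2/2t)},\qquad \boldsymbol W_{ij}:=\int_Rp_ip_j\,d\mu,\qquad m_i:=\int_Rp_i\,d\mu, \tag{1.4}$$
and we use the graph Laplacian $\mathcal L:=t^{-1}\boldsymbol D^{-1}(\boldsymbol D-\boldsymbol W)$ with $\boldsymbol D:=\operatorname{diag}(m_i)$. Unlike in [11], the weights involve distances of solutions rather than of parameters. The unknown $u(y)$ cancels in (1.4), so no further equation has to be solved. We will prove (see Theorem 5.1) that the eigenvalues $\hat\lambda_k$ of $\mathcal L$ satisfy
$$\left|\frac1{\hat\lambda_k}-\frac1{\lambda_k(\mathcal M)}\right|\le h^2+t\,(1+2\log N_S)\qquad\text{for all }1\le k<N_S. \tag{1.5}$$
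There is no smallness condition on $h$ and no lower bound on $t$.

The convergence theory of graph Laplacians goes back to work such as [3]. Spectral estimates for nets in manifolds of bounded geometry are given in [6], and bounds of second order in the length scale, up to a logarithm, are proved in [10] for random samples. Certain singular submanifolds are covered in [1], and non-collapsed Ricci limit spaces in [13]. The constants in these estimates depend on the dimension and on geometric quantities such as curvature and volume. The results of [8] hold on general metric measure spaces, but compare the graph with a nonlocal operator. We refer to [20] for graphs built from divergences and to [12] for manifold learning on outputs of parametric models.

In contrast, (1.5) is a second order estimate with absolute constants, and it holds for sets which may be singular or arbitrarily thin in any number of directions. This is possible because we use the equation and the law $\mu$. In particular, there is no conflict with the lower bounds for unknown laws in [10].

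Section 2 contains the stability theorem for Hessian metrics. In Section 3, we identify the Hessian structure of $\mathcal M$ and give a singular example. Section 4 relates the graph to a second Hessian metric, and Section 5 contains the error estimates. A density argument is deferred to the appendix.

## 2. Hessian metrics

This section is independent of (1.1). Its basic identity is a real, weighted analogue of the eigenvalue variation formula of Apostolov, Jakobson and Kokarev for Kähler metrics [2, Sec. 2]. The closest relative of (2.5) known to us is due to H. Liu [16], who compares reciprocal eigenvalues on compact Riemann surfaces through Kähler potentials. The proof of (2.6) borrows the twisting idea of Donnelly–Fefferman and Ohsawa–Takegoshi [9, 18].

Let $\mathcal C$ be the set of convex functions in $C^\infty(\overline R)$. For $\Psi\in\mathcal C$ and $f\in H^1(R)$, we set
$$|\xi|_\Psi^2:=\sup_{z\in\mathbb R^{N_P}}\left(2\xi\cdot z-D^2\Psi(z,z)\right)\in[0,\infty],\qquad \mathcal E_\Psi(f):=\int_R|\nabla f|_\Psi^2\,d\mu. \tag{2.1}$$
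The form $\mathcal E_\Psi$ is the increasing limit, as $\delta\downarrow0$, of the forms with coefficient $(D^2\Psi+\delta I)^{-1}$. Hence it is closed in $L^2(\mu)$ and dominates a positive multiple of $\|\nabla f\|^2$, although its domain need not be dense. We denote its min–max values by $0=\lambda_0(\Psi)<\lambda_1(\Psi)\le\dots$, with the convention $1/\infty=0$.

On the space $L_0^2$ of functions with mean zero, the Green operator $K_\Psi$ is given by
$$\langle K_\Psi\sigma,\sigma\rangle=\sup_{f\in H^1(R)}\left(2\langle\sigma,f\rangle-\mathcal E_\Psi(f)\right). \tag{2.2}$$
It is compact and positive semidefinite, and its $k$-th largest eigenvalue is $1/\lambda_k(\Psi)$.

We will use the Brascamp–Lieb inequality [5, Thm. 4.1]; see [15] for convex domains. If $d\pi=e^{-W}dy$ is a probability measure on $R$ with $W\in\mathcal C$, then
$$\operatorname{Var}_\pi f\le\int_R|\nabla f|_W^2\,d\pi\qquad\text{for all }f\in H^1(R). \tag{2.3}$$
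The case of a singular Hessian follows from the definite one by adding $\delta|y|^2$ to $W$ and letting $\delta\downarrow0$. Finally, we write $\operatorname{div}_\mu X:=\operatorname{div}X-\nabla U\cdot X$.

**Lemma 2.1.** *Let $\Omega\subset R$ be a smooth convex domain, and let $\Psi\in\mathcal C$ satisfy $D^2\Psi>0$ on $\overline\Omega$. Let $f\in C^\infty(\overline\Omega)$ be such that $X:=(D^2\Psi)^{-1}\nabla f$ is tangent to $\partial\Omega$, and set $\sigma:=-\operatorname{div}_\mu X$. Then there is a nonnegative measure $\beta$ on $\overline\Omega$ of mass $\int_\Omega\sigma^2d\mu$ such that, for all $\eta\in C^\infty(\overline\Omega)$,*
$$\int_\Omega D^2\eta(X,X)\,d\mu=\int_\Omega\eta\,(\sigma^2-2X\cdot\nabla\sigma)\,d\mu+\int_{\overline\Omega}\eta\,d\beta. \tag{2.4}$$

*Proof.* With $Y:=(DX)X$, we have $D^2\eta(X,X)=X\cdot\nabla(X\cdot\nabla\eta)-Y\cdot\nabla\eta$. Since $X$ is tangent to the boundary, $\int_\Omega X\cdot\nabla\varphi\,d\mu=\int_\Omega\sigma\varphi\,d\mu$ for all smooth $\varphi$. Using this twice gives
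$$\int_\Omega X\cdot\nabla(X\cdot\nabla\eta)\,d\mu=\int_\Omega\sigma X\cdot\nabla\eta\,d\mu=\int_\Omega\eta\,(\sigma^2-X\cdot\nabla\sigma)\,d\mu.$$
Direct differentiation shows
$$\operatorname{div}_\mu Y=\operatorname{tr}\big((DX)^2\big)+D^2U(X,X)-X\cdot\nabla\sigma.$$
Let $n$ be the outer normal. Differentiating $X\cdot n=0$ along $X$ yields $-Y\cdot n=\mathrm{II}(X,X)$ on $\partial\Omega$, where the second fundamental form $\mathrm{II}$ is nonnegative by convexity. Integrating $-Y\cdot\nabla\eta$ by parts, we obtain (2.4) with
$$d\beta=\Big(\operatorname{tr}\big((DX)^2\big)+D^2U(X,X)\Big)d\mu+\mathrm{II}(X,X)\,e^{-U}dS.$$
Differentiating $(D^2\Psi)X=\nabla f$ gives $(D^2\Psi)DX=D^2f-D^3\Psi(X,\cdot,\cdot)$, which is symmetric. Thus $DX$ is similar to a symmetric matrix, and $\operatorname{tr}((DX)^2)\ge0$. This proves $\beta\ge0$. The mass follows from (2.4) with $\eta=1$, because $\int_\Omega X\cdot\nabla\sigma\,d\mu=\int_\Omega\sigma^2d\mu$. □

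The right-hand side of (2.4) contains no derivative of $\eta$. This allows us to compare two metrics through the values of their potentials alone.

**Theorem 2.2.** *Let $\Psi_0,\Psi_1\in\mathcal C$ and $\omega:=\sup_R(\Psi_1-\Psi_0)-\inf_R(\Psi_1-\Psi_0)$. Then*
$$\left|\frac1{\lambda_k(\Psi_1)}-\frac1{\lambda_k(\Psi_0)}\right|\le2\omega\qquad\text{for all }k\ge1, \tag{2.5}$$
$$K_{\Psi_1}\le e^{\omega/\tau}(K_{\Psi_0}+\tau I)\qquad\text{for all }\tau>0. \tag{2.6}$$

*Proof.* In the first two steps, we replace $R$ by a smooth convex subdomain $\Omega$ and assume that both Hessians are positive definite on $\overline\Omega$. The total mass of $\mu$ plays no role.

*Step 1: eigenvalues.* Let $\eta:=\Psi_1-\Psi_0$ and $\Psi_s:=\Psi_0+s\eta$. The forms $\mathcal E_{\Psi_s}$ have the common domain $H^1(\Omega)$ and are analytic in $s$ near $[0,1]$. By analytic perturbation theory [14, Ch. VII, §§3–4], the function $\lambda(s):=\lambda_k(\Psi_s)$ is continuous and piecewise analytic. For all but finitely many $s$, there is a normalized eigenfunction $f$ with
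$$\lambda'(s)=(\partial_s\mathcal E_{\Psi_s})(f)=-\int_\Omega D^2\eta(X,X)\,d\mu,\qquad X=(D^2\Psi_s)^{-1}\nabla f.$$
By elliptic regularity, $f\in C^\infty(\overline\Omega)$. The natural boundary condition says that $X$ is tangent to $\partial\Omega$, and the equation says that $\sigma=\lambda f$. Lemma 2.1 gives
$$\frac d{ds}\frac1{\lambda(s)}=\int\eta f^2\,d\mu+\int\eta\,\frac{d\beta}{\lambda^2}-2\int\eta\,\frac{|\nabla f|_{\Psi_s}^2}{\lambda}\,d\mu.$$
Each of the three integrals is an average of $\eta$ with respect to a probability measure. Hence the derivative is at most $2\omega$ in modulus, and (2.5) follows.

*Step 2: Green operators.* Let $\sigma$ be smooth with mean zero, let $f:=K_{\Psi_0}\sigma$, and let $X:=(D^2\Psi_0)^{-1}\nabla f$. For $\eta\ge0$, Lemma 2.1 and one integration by parts yield
$$-\int D^2\eta(X,X)\,d\mu\le\int(\eta\sigma^2-2\sigma X\cdot\nabla\eta)\,d\mu.$$
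After adding a constant, we may assume $\theta:=\Psi_0-\Psi_1\in[0,\omega]$. We choose $\eta:=\tau(1-e^{-\theta/\tau})$, so that
$$\nabla\eta=e^{-\theta/\tau}\nabla\theta,\qquad -D^2\eta=e^{-\theta/\tau}\left(D^2\Psi_1-D^2\Psi_0+\tau^{-1}\nabla\theta\otimes\nabla\theta\right).$$
Since $-2\sigma X\cdot\nabla\theta\le\tau\sigma^2+\tau^{-1}(X\cdot\nabla\theta)^2$, the terms with $\nabla\theta$ cancel, and
$$\int e^{-\theta/\tau}(D^2\Psi_1-D^2\Psi_0)(X,X)\,d\mu\le\tau\|\sigma\|^2.$$
Now $\int D^2\Psi_0(X,X)\,d\mu=\langle K_{\Psi_0}\sigma,\sigma\rangle$. Moreover, $\langle\sigma,\varphi\rangle=\int X\cdot\nabla\varphi\,d\mu$ and (2.2) give $\langle K_{\Psi_1}\sigma,\sigma\rangle\le\int D^2\Psi_1(X,X)\,d\mu$. With $e^{-\omega/\tau}\le e^{-\theta/\tau}\le1$, we arrive at (2.6).

*Step 3: the general case.* Choose smooth convex domains $\Omega_j$ increasing to $R$. For $\Psi\in\mathcal C$, let $\mathcal E^j,\lambda_k^j,K^j$ belong to the potential $\Psi+|y|^2/j$ on $\Omega_j$. This modification does not increase $\omega$, and $\mathcal E^j(f)\uparrow\mathcal E_\Psi(f)$ for $f\in H^1(R)$.

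The $\Omega_j$ are convex and lie between two fixed balls. Hence their Poincaré constants and $H^1$ extension operators are uniformly bounded. If $\|f_j\|_{L^2(\Omega_j)}$ and $\mathcal E^j(f_j)$ are bounded, a subsequence of the extensions therefore converges to some $f$, weakly in $H^1(R)$ and strongly in $L^2(R)$. Since $\mathcal E^j\ge\mathcal E^i$ for $j\ge i$ and each $\mathcal E^i$ is weakly lower semicontinuous, we have along this subsequence
$$\mathcal E_\Psi(f)\le\liminf_j\mathcal E^j(f_j). \tag{2.7}$$

Restricting test functions gives $\limsup_j\lambda_k^j\le\lambda_k(\Psi)$. Conversely, along any subsequence on which $\lambda_k^j$ is bounded, the first $k+1$ eigenfunctions subconverge to an orthonormal system. Applying (2.7) to their linear combinations gives $\lambda_k(\Psi)\le\liminf_j\lambda_k^j$. Thus (2.5) passes to the limit.

Finally, let $\sigma\in C_c^\infty(R)$ have mean zero. For large $j$, (2.2) gives $\langle K^j\sigma,\sigma\rangle\ge\langle K_\Psi\sigma,\sigma\rangle$. The maximizers $K^j\sigma$ have bounded norm and energy, so (2.7) shows $\langle K^j\sigma,\sigma\rangle\to\langle K_\Psi\sigma,\sigma\rangle$. Such $\sigma$ are dense in $L_0^2$, which proves (2.6). □

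The constant 2 in (2.5) is optimal. To see this, take the uniform law on $(-1,1)$. Writing $\sigma=-v'$ in (2.2) gives
$$\frac1{\lambda_1(\Psi)}=\sup_{0\ne v\in H_0^1}\frac{\int\Psi''v^2\,dy}{\int(v')^2\,dy}.$$
Let $\Psi_0=|y|$ and $\Psi_1=(1-s)|y|+s\max(|y|,w)$ with $s,w\in(0,1)$, so that $\omega=sw$. For $\Psi_0$, the supremum equals 1 and is a simple eigenvalue with maximizer $1-|y|$. By first order perturbation, it equals $1-sw(2-w)+O(s^2)$ for $\Psi_1$. Under mollification, both suprema converge, because $H_0^1$ embeds compactly into the continuous functions, and $\omega$ does not increase. Letting $s\to0$ and then $w\to0$ proves the claim.

For $\alpha>0$ and $Q\in L^2(\mu)$, let $S_\Psi Q$ be the minimizer of $\|f-Q\|^2+\alpha\mathcal E_\Psi(f)$. The operator $S_\Psi$ fixes constants. On $L_0^2$ it equals $\chi(K_\Psi)$, where $\chi(x):=x/(x+\alpha)$.

**Corollary 2.3.** *In the situation of Theorem 2.2, we have $\|S_{\Psi_1}-S_{\Psi_0}\|\le\sqrt{\omega/\alpha}$.*

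*Proof.* We may assume $\omega>0$. From $\chi'\le1/\alpha$ and $x\chi'(x)\le1/4$, we get
$$\chi\big(e^{\omega/\tau}(x+\tau)\big)\le\chi(x)+\frac\tau\alpha+\frac\omega{4\tau}.$$
Since $\chi$ is operator monotone, (2.6) with $\tau=\sqrt{\alpha\omega}/2$ gives $S_{\Psi_1}\le S_{\Psi_0}+\sqrt{\omega/\alpha}\,I$. Now exchange the potentials. □

## 3. Geometry of the solution set

We return to (1.1) and consider half the compliance together with the Ritz functional of a fixed $v\in\mathbb V$,
$$\Phi(y):=\tfrac12G(u(y)),\qquad \ell_v(y):=G(v)-\tfrac12\|v\|_y^2.$$
The function $\Phi$ is a quantity of interest in the sense of [11], and $\ell_v$ is affine in $y$. The following identities are classical in structural optimization, see, e.g., [4]. We use them to describe the metric of $\mathcal M$.

**Lemma 3.1.** *For $y\in R$, $v\in\mathbb V$ and $z\in\mathbb R^{N_P}$, we have*
$$\Phi(y)-\ell_v(y)=\tfrac12\|u(y)-v\|_y^2,\qquad D^2\Phi(y)(z,z)=\|Du(y)z\|_y^2. \tag{3.1}$$
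*Moreover, $\ell_{u(y)}$ is the tangent plane of $\Phi$ at $y$. In particular, $\Phi\in\mathcal C$.*

*Proof.* The first identity follows by expanding the square and using (1.1). It gives
$$\Phi(y+z)-\ell_{u(y)}(y+z)=\tfrac12\|Du(y)z\|_y^2+O(|z|^3),$$
which implies the other assertions. □

**Proposition 3.2.** *We have $\|F\|_{\mathcal M}^2=\mathcal E_\Phi(F\circ u)$ for all $F\in C^1(\mathbb V)$, and the functions $F\circ u$ are a core for $\mathcal E_\Phi$. Consequently, $\lambda_k(\mathcal M)=\lambda_k(\Phi)$ for all $k$.*

*Proof.* By (2.1) and (3.1),
$$|\nabla(F\circ u)|_\Phi^2=\sup_{w\in\operatorname{ran}Du(y)}\left(2DF(u(y))w-\|w\|_y^2\right).$$
This is the integrand of (1.2). The core property is proved in the appendix. □

The next example shows that degenerate Hessians cannot be avoided.

**Example 3.3.** Let $\mathcal D=(0,3)$, $R=(-\frac12,\frac12)^2$, and
$$a=1+y_1\mathbf 1_{(0,1)}+y_2\mathbf 1_{(1,2)},\qquad G=\mathbf 1_{(0,1)}+\mathbf 1_{(2,3)}.$$
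Then $au'=\psi+c(y)$, where $\psi$ equals $1-x$, $0$ and $2-x$ on the three unit intervals. The condition $\int_0^3u'\,dx=0$ gives
$$c(y)\left(1+\frac1{1+y_1}+\frac1{1+y_2}\right)=\frac{y_1}{2(1+y_1)}.$$
If $y_1=0$, then $u'=\psi$ for every $y_2$. On the other hand, $u''|_{(0,1)}$ determines $y_1$, and $u'|_{(2,3)}$ determines $c$. For $y_1\ne0$, we therefore recover $y$ continuously from $u$. Hence $\mathcal M$ consists of two surfaces joined at a single point, and it is not a topological manifold.

All arguments of this section apply to a closed subspace $\mathbb V_{N_{\mathcal D}}\subset\mathbb V$ and its Galerkin solutions $u_{N_{\mathcal D}}(y)$. If the subspace has finite dimension and $R$ is a box, then $\mathcal M_{N_{\mathcal D}}:=u_{N_{\mathcal D}}(R)$ is the untruncated version of the semi-algebraic set in [11].

**Corollary 3.4.** *For all $k\ge1$,*
$$\left|\frac1{\lambda_k(\mathcal M_{N_{\mathcal D}})}-\frac1{\lambda_k(\mathcal M)}\right|\le\sup_{y\in R}\|u(y)-u_{N_{\mathcal D}}(y)\|_y^2.$$

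*Proof.* The potential of $\mathcal M_{N_{\mathcal D}}$ is $\frac12G(u_{N_{\mathcal D}}(y))=\ell_{u_{N_{\mathcal D}}(y)}(y)$. By (3.1), it equals $\Phi(y)-\frac12\|u(y)-u_{N_{\mathcal D}}(y)\|_y^2$. Now apply (2.5). □

## 4. The graph Laplacian

The weights (1.4) are of the anchor graph type introduced in [17]. To analyze them, we combine (2.3) with a covariance bound of Cramér–Rao type. This pairing is used in [7] for entropic optimal transport.

Set $\ell_i:=\ell_{v_i}$ and
$$\Psi_t:=t\log\sum_{i=1}^{N_S}e^{\ell_i/t}\in\mathcal C.$$
From (3.1) and (1.3), we obtain
$$p_i=e^{(\ell_i-\Psi_t)/t},\qquad -\tfrac12h^2\le\Psi_t-\Phi\le t\log N_S. \tag{4.1}$$
Thus a snapshot enters the graph only through the $N_P+1$ coefficients of $\ell_i$.

We equip $\mathbb R^{N_S}$ with $\langle F,F'\rangle_m:=\sum_im_iF_iF_i'$ and define $J:\mathbb R^{N_S}\to L^2(\mu)$ by $JF:=\sum_iF_ip_i$. Then
$$(J^*f)_i=\frac1{m_i}\int_Rfp_i\,d\mu,\qquad J^*J=I-t\mathcal L.$$
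Both $J$ and $J^*$ are contractions which preserve constants and means. Since all $\boldsymbol W_{ij}$ are positive, $0=\hat\lambda_0<\hat\lambda_1\le\dots\le\hat\lambda_{N_S-1}\le1/t$. On $L_0^2$, we define
$$\hat K:=t\,(I-JJ^*)^{-1}\ge tI.$$
The operators $JJ^*$ and $J^*J$ have the same nonzero eigenvalues. Hence the eigenvalues of $\hat K$, in decreasing order, are $1/\hat\lambda_1,\dots,1/\hat\lambda_{N_S-1},t,t,\dots$.

**Lemma 4.1.** *We have $\hat K-tI\le K_{\Psi_t}\le\hat K$.*

*Proof.* Up to a constant, the probability measure $\pi_i:=p_i\mu/m_i$ has the potential $(\Psi_t-\ell_i)/t+U$, whose Hessian is at least $D^2\Psi_t/t$. By (2.3), $\operatorname{Var}_{\pi_i}f\le t\int|\nabla f|^2_{\Psi_t}d\pi_i$. Multiplying by $m_i$ and summing gives
$$\langle(I-JJ^*)f,f\rangle\le t\,\mathcal E_{\Psi_t}(f).$$
By (2.2), this is the upper bound.

For the lower bound, fix $y$ and $z$, and put $Z_i:=z\cdot\nabla\ell_i$. Taking moments with respect to the probability vector $p(y)$, we have
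$$z\cdot\nabla(JF)=t^{-1}\operatorname{Cov}_{p(y)}(F,Z),\qquad D^2\Psi_t(z,z)=t^{-1}\operatorname{Var}_{p(y)}Z.$$
Since $2\operatorname{Cov}(F,Z)-\operatorname{Var}Z\le\operatorname{Var}F$, it follows that
$$\mathcal E_{\Psi_t}(JF)\le t^{-1}\int_R\operatorname{Var}_{p(y)}F\,d\mu=\langle\mathcal LF,F\rangle_m. \tag{4.2}$$
Restricting the supremum in (2.2) to $f=JF$, with $F$ of mean zero, we get
$$K_{\Psi_t}\ge J\mathcal L^{-1}J^*=t\,JJ^*(I-JJ^*)^{-1}=\hat K-tI.\qquad\square$$

## 5. Error estimates for manifold learning

We now combine the previous sections and abbreviate
$$\varepsilon^2:=h^2+t\,(1+2\log N_S).$$
By Proposition 3.2, $S_\Phi$ is the solution operator of the least squares problem with the closure of $\alpha\|\cdot\|_{\mathcal M}^2$ as penalty. Its counterpart on the graph is $\hat S:=J(I+\alpha\mathcal L)^{-1}J^*$.

**Theorem 5.1.** *For all snapshots $v_1,\dots,v_{N_S}\in\mathbb V$ and all $t,\alpha>0$, we have*
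$$\left|\frac1{\hat\lambda_k}-\frac1{\lambda_k(\mathcal M)}\right|\le\varepsilon^2\quad(1\le k<N_S),\qquad \frac1{\lambda_k(\mathcal M)}\le h^2\quad(k\ge N_S), \tag{5.1}$$
$$\|\hat S-S_\Phi\|_{L^2(\mu)\to L^2(\mu)}\le\frac\varepsilon{\sqrt\alpha}. \tag{5.2}$$

*Proof.* By (4.1), the oscillation $\omega$ of $\Psi_t-\Phi$ satisfies $2\omega+t\le\varepsilon^2$. Theorem 2.2 and Proposition 3.2 give
$$|1/\lambda_k(\Psi_t)-1/\lambda_k(\mathcal M)|\le2\omega.$$
For $k<N_S$, Lemma 4.1 and the min–max principle give $0\le1/\hat\lambda_k-1/\lambda_k(\Psi_t)\le t$. This proves the first estimate. For $k\ge N_S$, they give $1/\lambda_k(\Psi_t)\le t$, and hence $1/\lambda_k(\mathcal M)\le\varepsilon^2$. Letting $t\to0$ proves the second estimate.

Both operators in (5.2) fix constants. On $L_0^2$, the identity $J^*J=I-t\mathcal L$ yields $\hat S=(\hat K-tI)(\hat K+\alpha I)^{-1}$. By Lemma 4.1 and operator monotonicity,
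$$\hat S\le\chi(\hat K-tI)\le S_{\Psi_t}\le\chi(\hat K)\le\hat S+\frac t{t+\alpha}I.$$
Since $t/(t+\alpha)\le\frac12\sqrt{t/\alpha}$, Corollary 2.3 and the Cauchy–Schwarz inequality give
$$\sqrt\alpha\,\|\hat S-S_\Phi\|\le\sqrt\omega+\tfrac12\sqrt t\le\sqrt{2\omega+t}\le\varepsilon.\qquad\square$$

Estimate (5.2) is a resolvent estimate, so it also controls the eigenspaces of isolated spectral clusters. Next, we turn to the setting of [11], where the snapshots are numerical solutions and the data are values of a linear functional $q\in\mathbb V^\star$.

**Corollary 5.2.** *Suppose that $\|v_i-u(y^{(i)})\|_{\mathbb V}\le\epsilon_{N_{\mathcal D}}$ for points $y^{(i)}\in R$. Set*
$$H:=a_{\min}^{-3/2}\|G\|_{\mathbb V^\star}\sup_{y\in R}\min_i\|a(y)-a(y^{(i)})\|_{L^\infty}+a_{\max}^{1/2}\,\epsilon_{N_{\mathcal D}},$$
*and let $0<t\le H^2/(1+2\log N_S)$. Then $\varepsilon^2\le2H^2$. Moreover, for $Q:=q\circ u$ and $\boldsymbol q:=(q(v_i))_i$, the reconstruction $\tilde Q:=J(I+\alpha\mathcal L)^{-1}\boldsymbol q$ satisfies*
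$$\|\tilde Q-S_\Phi Q\|_{L^2(\mu)}\le\sqrt2\,H\left(\alpha^{-1/2}\|Q\|_{L^2(\mu)}+a_{\min}^{-1/2}\|q\|_{\mathbb V^\star}\right).$$

*Proof.* We subtract (1.1) at $y$ and at $y^{(i)}$ and test with $u(y)-u(y^{(i)})$. This gives
$$\|u(y)-u(y^{(i)})\|_y\le a_{\min}^{-3/2}\|G\|_{\mathbb V^\star}\|a(y)-a(y^{(i)})\|_{L^\infty}.$$
Hence $h\le H$ and $\varepsilon^2\le2H^2$. Next, (3.1) and (4.1) imply
$$\sum_ip_i\|u(y)-v_i\|_y^2=2(\Phi-\Psi_t)-2t\sum_ip_i\log p_i\le\varepsilon^2.$$
By Jensen's inequality,
$$\|J^*Q-\boldsymbol q\|_m^2\le\int_R\sum_ip_i\,|q(u(y)-v_i)|^2d\mu\le a_{\min}^{-1}\|q\|_{\mathbb V^\star}^2\,\varepsilon^2.$$
As $J(I+\alpha\mathcal L)^{-1}$ is a contraction, the claim follows from (5.2). □

The order $h^2$ in (5.1) cannot be improved. Take $N_P=1$, $a=1+y$, $\|u(0)\|_{\mathbb V}=1$ and the uniform law on $(-r,r)$, with exact snapshots at the midpoints of $N_S\ge2$ equal subintervals. Here
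$$\|u(y)-u(y')\|_y^2=\frac{(y-y')^2}{(1+y)(1+y')^2}.$$
We rescale lengths by $r$ and let first $r\to0$ and then $t/r^2\to0$. In the limit, $h=1/N_S$ and $\lambda_1=\pi^2/4$. The graph becomes a path with masses $1/N_S$ and edge weights $\boldsymbol W_{i,i+1}/t=N_S/4$. With $\vartheta:=\pi/(2N_S)$, this gives $\hat\lambda_1=N_S^2\sin^2\vartheta$, and therefore
$$h^{-2}\big(1/\hat\lambda_1-1/\lambda_1\big)\to\sin^{-2}\vartheta-\vartheta^{-2}>\tfrac13.$$

Finally, the integrals in (1.4) can be replaced by averages over unlabeled parameters, at which no equation is solved.

**Proposition 5.3.** *Let $N_S\ge2$ and $\delta\in(0,1)$. Replace $\mu$ in (1.4) by the empirical measure of $M$ independent samples, and let $\tilde\lambda_k$ be the resulting eigenvalues. With probability at least $1-4N_S\exp(-\delta^2Mt\hat\lambda_1\min_im_i/3)$, we have*
$$\frac{1-\delta}{1+\delta}\le\frac{\tilde\lambda_k}{\hat\lambda_k}\le\frac{1+\delta}{1-\delta}\qquad\text{for all }1\le k<N_S.$$

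*Proof.* The forms $\|F\|_m^2$ and $\langle\mathcal LF,F\rangle_m$ are the expectations of $\sum_ip_i(y)F_i^2$ and $t^{-1}\operatorname{Var}_{p(y)}F$. Each of these random forms is at most $\kappa:=(t\hat\lambda_1\min_im_i)^{-1}$ times its expectation. For the first, this follows from $t\hat\lambda_1\le1$. For the second, we may assume that $F$ has mean zero and use $\hat\lambda_1\|F\|_m^2\le\langle\mathcal LF,F\rangle_m$.

The matrix Chernoff bound [19, Thm. 1.1] applies to any positive semidefinite random form with this property in dimension at most $N_S$. It states that the average of $M$ independent copies lies between $1-\delta$ and $1+\delta$ times the expectation, except with probability at most $2N_Se^{-\delta^2M/(3\kappa)}$. We apply it to both forms and use the min–max principle. □

## 6. Concluding remarks

The solution set of an affine parametric diffusion problem need not be a manifold, but the use of its Laplace–Beltrami operator can be justified. Its spectrum is determined by the compliance, and it is stable under Galerkin discretization and under sampling, with absolute constants. The fill distance is measured between solutions, so it accounts both for the anisotropy of the parameters and for the solver error.

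The result has three limitations. First, it concerns the energy metric. Using $\|\cdot\|_{\mathbb V}$ in (1.2) changes each eigenvalue by a factor in $[a_{\min},a_{\max}]$, and for that metric we obtain the spectrum only up to this factor. Second, the number of snapshots needed for a given $h$ still depends on the metric entropy of $\mathcal M$, and Proposition 5.3 deteriorates if some $m_i$ is small. Third, the proofs use the log-concavity of $\mu$ and the affine form of the coefficient, so lognormal coefficients are not covered.

## Appendix

We prove the core property in Proposition 3.2. The argument is qualitative, and the constants $c,C>0$ may depend on the problem. Let $\varrho(y',y):=\|u(y')-u(y)\|_{\mathbb V}$ and $g_y:=D^2\Phi(y)$. By (1.1),
$$b_{y'}\big(u(y')-u(y),\cdot\big)=(b_y-b_{y'})(u(y),\cdot)=b_y\big(Du(y)(y'-y),\cdot\big).$$
Hence $\varrho(y',y)^2$ is comparable to $g_y(y'-y,y'-y)$.

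Let $\nu(y,r)$ be the $\mu$-measure of $\{y':\varrho(y',y)\le r\}$. The set $R$ is convex, and the density of $\mu$ is bounded above and below. Contracting towards $y$ therefore gives
$$\nu(y,\Lambda r)\le C\Lambda^{N_P}\nu(y,r)\qquad\text{for }\Lambda\ge1. \tag{A.1}$$
For $s>0$, define probability measures $d\pi_y=k(\cdot,y)\,d\mu$ by
$$k(y',y):=Z(y)^{-1}\exp\left(-\|u(y')-u(y)\|_{y'}^2/2s\right).$$
Summing over dyadic $\varrho$-annuli with (A.1) shows that $Z(y)$ is comparable to $\nu(y,\sqrt s)$. By the triangle inequality and (A.1), the ratio of $\nu(y,\sqrt s)$ and $\nu(y',\sqrt s)$, in either order, is at most $C(1+\varrho(y',y)/\sqrt s)^{N_P}$. Summing over annuli again, we find
$$\int k(y',y)\,d\mu(y)\le C,\qquad \int\varrho(\cdot,y)^2d\pi_y\le Cs,\qquad k(y',y)\ge\frac c{\nu(y',\sqrt s)}\ \text{ if }\varrho(y',y)\le\sqrt s. \tag{A.2}$$

Let $\mathcal E_\Phi(f)<\infty$ and $T_sf(y):=\int f\,d\pi_y$. By (3.1), we have $T_sf=F\circ u$ with the smooth function
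$$F(v):=\frac{\int fe^{(\ell_v-\Phi)/s}d\mu}{\int e^{(\ell_v-\Phi)/s}d\mu}.$$
The potential of $\pi_y$ has Hessian at least $D^2\Phi/s$. Thus (2.3) and the first bound in (A.2) give
$$\int_R\operatorname{Var}_{\pi_y}f\,d\mu(y)\le Cs\,\mathcal E_\Phi(f). \tag{A.3}$$
Since $\ell_{u(y)}$ is the tangent plane of $\Phi$ at $y$,
$$z\cdot\nabla T_sf(y)=s^{-1}\operatorname{Cov}_{\pi_y}\big(f,\ g_y(z,\cdot-y)\big).$$
The Cauchy–Schwarz inequality and the second bound in (A.2) yield $|\nabla T_sf(y)|_\Phi^2\le Cs^{-1}\operatorname{Var}_{\pi_y}f$. With (A.3), we conclude that $\mathcal E_\Phi(T_sf)\le C\mathcal E_\Phi(f)$.

It remains to show that $T_sf\to f$ in $L^2(\mu)$. Let $f_s(y')$ be the $\mu$-average of $T_sf$ over $\{y:\varrho(y',y)\le\sqrt s\}$. This is a Borel function of $u(y')$. The last bound in (A.2) and (A.3) give $\|f-f_s\|^2\le Cs\,\mathcal E_\Phi(f)$. Hence $f$ lies in the closed subspace of Borel functions of $u$, in which the continuous functions on the compact set $u(\overline R)$ are dense. On these functions, $T_s$ converges to the identity by the second bound in (A.2). By the first bound, the $T_s$ are uniformly bounded on $L^2(\mu)$. Therefore $T_sf\to f$ in $L^2(\mu)$.

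As the energies are bounded, $T_sf\to f$ weakly in the form domain. The linear space of functions $F\circ u$ is thus weakly dense in the form domain, and hence dense. □
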